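# Sensitivity, connectivity, and the necessity of logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic lower bounds for Massively Parallel Computation (MPC), and the transformer depth bounds derived from them, rest on the one-versus-two cycle conjecture. We prove these bounds unconditionally for computations of low sensitivity. If at most $N^{1-\epsilon}$ single-edge changes can alter any one machine's memory, then following a path of length $k\le N^{\epsilon/2}$ takes $\Omega(\log k)$ rounds, whatever the local computation and message encoding. The same bound holds for the depth of log-precision softmax transformers, masked or not, with any polynomial width and padding. Pointer doubling satisfies the condition and matches both bounds.

## 1 Introduction

Sanford, Hsu, and Telgarsky (2024), henceforth SHT, showed that transformer layers and MPC rounds simulate each other. They obtained logarithmic-depth transformers for graph connectivity and $k$-hop induction heads. Their evidence that this depth is necessary is conditional on the one-versus-two cycle conjecture.

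Removing the condition is difficult. Constant-round MPC can evaluate $\mathsf{NC}^1$ circuits (Roughgarden et al., 2018), so any superconstant lower bound for these tasks would separate $\mathsf{NC}^1$ from logarithmic space. Known unconditional results give only a constant number of rounds, prescribe the form of the messages, or rely on causal masking and small width.

In this work, we show that the conjectured bounds can fail in only one way. Call an edge *pivotal* for a value if inserting or deleting it changes that value. The answer to a question about a path of length $k$ has at most $k$ pivotal edges. We prove that any computation that beats pointer doubling by more than a constant factor must pass through a value with almost linearly many.

### 1.1 Our results

Fix $\epsilon>0$, and consider inputs of length $N$ and paths of length $k\le N^{\epsilon/2}$.

1. An MPC protocol with polynomially many machines needs $\Omega(\log k)$ rounds if every machine's memory has at most $N^{1-\epsilon}$ pivotal edges (Theorem 3.1).
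2. A softmax transformer of polynomial size needs $\Omega(\log k)$ layers if every token's state has at most $N^{1-\epsilon}$ pivotal edges (Theorem 4.1). Nothing is assumed about the sensitivity of the sums inside attention.
3. Under the same condition on gates, polynomial-size majority circuits need depth $\Omega(\log k)$, and fan-in-two circuits need depth $\Omega(\log k\log N)$ (Corollary 5.1).

All of these bounds are tight. For $k=N^{\Theta(1)}$, the first two give the full $\Omega(\log N)$ that SHT obtain conditionally in their Corollaries 3.5 and 4.3.

We do not prove the unrestricted conjecture. Our hypothesis permits a value to depend on every edge and to encode edges arbitrarily. It excludes, for example, broadcasting the exact edge count, or reading a dense attention average at full precision.

### 1.2 Related work

Roughgarden et al. (2018) and Charikar et al. (2020) prove MPC lower bounds of order $\log_s N$ for local memory $s$, which is constant when $s=N^{\delta}$. Beame et al. (2017) obtain logarithmic bounds for tuple-based protocols, whose messages after the first round are join results. Behnezhad et al. (2019) derive an $\Omega(\log D)$ bound for diameter $D$ from the conjecture. The component stability of Ghaffari et al. (2019) is a different restriction, which concerns outputs and yields conditional bounds.

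Chen et al. (2024) prove unconditional bounds for causally masked transformers with size at most $N^{2^{-4L}}$ at depth $L$. They also explain why unmasked transformers meet circuit complexity barriers. Hahn and Rofin (2024) give evidence that training favors functions of low average sensitivity. That property is weaker than the one we assume.

For polynomial-size AND/OR circuits, Rossman (2014) proves depth $\Omega(\log k)$ for distance $k\le\log\log n$, and Chen et al. (2016) prove $\Omega(\log k/\log\log k)$ for all $k\le n$. Karchmer and Wigderson (1990) prove the $\Omega(\log^2 n)$ bound for monotone circuits of fan-in two.

Our argument is closest to Rossman's, from which we take the idea of planting a path whose fragments resemble a random background. Tracking pivotal inputs through a parallel computation goes back to Cook et al. (1986). Lemma C.2 combines the switching-lemma encoding of Razborov (1995) with the proper walks of Gopalan et al. (2016).

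## 2 Preliminaries

### 2.1 Transformers

We use the model of SHT, with $L$ layers, $H$ heads per layer and embedding dimension $m$. Query, key, value and output maps are arbitrary position-dependent functions of a token's state. Their entries are fixed-point numbers with $p=O(\log N)$ bits. Any fixed mask is allowed, and blank tokens may be appended.

Let $s_{ij}$ be the inner product of query $i$ with key $j$, and let $v_j$ be the value of token $j$. A head computes
$$w_{ij}=\Big[\exp\big(s_{ij}-\max_{j'}s_{ij'}\big)\Big]_p,\qquad o_i=\frac{\sum_j w_{ij}v_j}{\sum_j w_{ij}},$$
where $j,j'$ range over unmasked positions and $[\cdot]_p$ rounds to a multiple of $2^{-p}$. Each coordinate of $o_i$ is then rounded to a $p$-bit number by a nondecreasing map. This may be ordinary rounding or something coarser.

The *state* of a token consists of its input and all rounded head outputs it has received. A transformer has *polynomial size* if $m$, $H$ and the number of tokens are $N^{O(1)}$.

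### 2.2 Massively Parallel Computation model

The input is divided in a fixed way among $N^{O(1)}$ machines. In each round, every machine computes addressed messages as an arbitrary function of its memory. Its next memory is the set of messages addressed to it, tagged with their senders. A machine may write to itself. A designated machine's final memory determines the answer.

The one-versus-two cycle conjecture asserts that, with $N^{\delta}$ words per machine and $\delta<1$, telling one cycle from two takes $\Omega(\log N)$ rounds. Our lower bound does not use the memory limit.

### 2.3 Paths as sequential inputs

Let $k\le n$, and take vertex layers $\{i\}\times[n]$ for $i=0,\dots,k$. A *frame* has a perfect matching between each two consecutive layers, so it consists of $n$ disjoint paths, called *strands*. An *instance* is a subgraph of a frame. The task $\mathrm{Reach}_{n,k}$ asks whether vertex $(0,1)$ is connected to layer $k$.

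An instance is stored in $kn$ *slots*. Slot $(i,u)$ holds the edge from $(i-1,u)$ to layer $i$, or a blank. We allow any fixed encoding of length $N=(kn)^{O(1)}$ in which each input symbol depends on at most one slot. Our examples have $N=\Theta(kn)$.

**Definition 2.1 (Sensitivity).** A function $h$ on instances has *sensitivity at most $S$* if, for every frame $G$ and every $x\subseteq G$, at most $S$ edges $e\in G$ satisfy $h(x\oplus e)\ne h(x)$. Here $x\oplus e$ toggles $e$.

The sensitivity of a protocol is the largest sensitivity of a machine's memory in any round. The sensitivity of a transformer is the largest sensitivity of a token's state.

We state our results for sensitivity $n^{1-\epsilon}$. The versions in Section 1.1 follow because $N^{1-\epsilon}=O(n^{1-\epsilon/2})$ when $N=\Theta(kn)$ and $k\le N^{\epsilon/2}$. The notation $\Omega(\log k)$ means at least $c\log k-1/c$ for large $n$, where $c>0$ depends only on $\epsilon$ and the exponents of the polynomial bounds.

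## 3 Logarithmic rounds for low-sensitivity MPC

**Theorem 3.1.** *For any constant $\epsilon\in(0,1)$ and any $k\le n$, every MPC protocol for $\mathrm{Reach}_{n,k}$ with $n^{O(1)}$ machines and sensitivity at most $n^{1-\epsilon}$ uses $\Omega(\log k)$ rounds. This includes randomized protocols with error $1/3$ that obey the sensitivity bound for every outcome of their coins.*

**Theorem 3.1 proof overview.** We plant a test strand among many path fragments of every shape. We then show that, after $r$ rounds, no machine is likely to have $T$ pivotal edges on that strand at mutual distance $K^r$. Here $T$ and $K$ are constants.

Suppose a machine does have such edges. Each is pivotal for a message from some sender. By induction, each sender notices only a few widely spaced edges of the strand. We can therefore cut the strand between the $T$ edges without any of these senders noticing, and the $T$ edges remain pivotal.

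They now lie in separate fragments, each exchangeable with many background fragments. Low sensitivity makes the resulting event have probability $n^{-\Omega(\epsilon T)}$, which beats a union bound over machines. The proof appears in Appendix B.

**Application: optimality of pointer doubling.** Assign $s$ vertices to each machine and double pointers for $O(\log k)$ rounds. A machine's memory depends only on the strands through its own vertices, so the sensitivity is $O(sk)$. The round complexity is therefore $\Theta(\log k)$ whenever $sk\le n^{1-\epsilon}$.

The lower bound also covers connected components. Join a new vertex to all of layer $k$, which gives components of diameter at most $2k+2$. Comparing two component labels then solves $\mathrm{Reach}_{n,k}$, at the cost of one round and a factor of two in sensitivity.

## 4 Logarithmic depth for low-sensitivity transformers

Theorem 3.1 does not transfer through the MPC simulation of SHT. That simulation stores partial attention sums, which can react to every edge even when the rounded output reacts to few. We handle these sums directly.

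**Theorem 4.1.** *For any constant $\epsilon\in(0,1)$ and any $k\le n$, every polynomial-size transformer for $\mathrm{Reach}_{n,k}$ with sensitivity at most $n^{1-\epsilon}$ has depth $\Omega(\log k)$.*

Some restriction is necessary here. With polynomial width, one layer can copy the entire input into a single token.

**Theorem 4.1 proof overview.** A rounded attention output is described by the signs of integer sums with polynomially bounded terms. Each term has low sensitivity, so each sum $F$ is close to a low-degree polynomial in a random sample of background edges.

If the sign of $F$ also has low sensitivity, a pivotal edge remains pivotal while the sample is rerandomized. Its influence on $F$ is then comparable to the norm of $F$, and a low-degree polynomial has few such variables. This supplies the rarity needed in the exchange argument.

Cutting the strand may greatly increase the norm. However, $F$ is polynomially bounded, so only a constant number of scales need to be examined. The proof appears in Appendix C.

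**Application: $k$-hop induction heads.** In this task, a hop moves from a token to the token following the previous occurrence of the same symbol. The goal is to report the symbol reached after $k$ hops.

Write one block per matching, from the last matching to the first. Each block lists every source vertex followed by its neighbor, using a fresh symbol if the slot is blank. Prepend $n$ dummy tokens and append $(0,1)$. The $k$-hop output at the last token is a vertex of layer $k$ exactly when the answer to $\mathrm{Reach}_{n,k}$ is yes.

Theorem 4.1 thus applies to $k$-hop induction heads. The construction in Theorem 4.2 of SHT has depth $\lfloor\log_2k\rfloor+2$. Its sensitivity on these inputs is at most $k+1$, since each token reads only its predecessor and one strand. For $k<n^{1-\epsilon}$, that construction is therefore depth-optimal up to a constant factor among low-sensitivity transformers of any polynomial size.

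## 5 Lower bounds for other parallel models

**Corollary 5.1.** *Suppose a polynomial-size circuit decides $\mathrm{Reach}_{n,k}$ and every gate has sensitivity at most $n^{1-\epsilon}$.*

1. *If its gates are threshold gates with polynomially bounded integer weights, its depth is $\Omega(\log k)$.*
2. *If its gates have fan-in two and $k\to\infty$, its depth is $\Omega(\log k\log n)$.*

Repeated squaring of the adjacency matrix matches both bounds, and its gates have sensitivity at most $k$. For $k=n^{\Theta(1)}$, the second part is an analogue of the Karchmer–Wigderson bound that allows negations. The proof appears in Appendix D.

## 6 Conclusion and future work

A protocol or transformer that follows paths in $o(\log k)$ steps must contain a memory or state with $n^{1-o(1)}$ pivotal edges. Additional width, padding and local computation do not avoid this requirement.

Whether highly sensitive intermediate values can actually help remains open. Two more accessible questions are whether our bounds survive a limited number of unrestricted global aggregates, and how sensitive the states of trained transformers are.

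## A Supplemental preliminaries

### A.1 Networks

Fix $C\ge1$ and $\epsilon\in(0,1)$. A *network* is a set of at most $n^C$ functions on instances, called *nodes*, arranged in levels $0,\dots,R$. A level-$0$ node is a function of one slot. Every later node is of one of two kinds. In both, $g$ ranges over nodes on earlier levels, and the maps $a_g$ depend on the node being defined.

- An *inbox node* is a tuple $(a_g(g(x)))_g$, where the maps $a_g$ are arbitrary.
- A *threshold node* is $\mathbf 1[F(x)\ge0]$, where $F(x)=\sum_g a_g(g(x))$ and each $a_g$ takes integer values of magnitude at most $n^C$.

Set
$$S=n^{1-\epsilon},\quad A=5C+2,\quad t=\Big\lceil\frac{12C+4}{\epsilon}\Big\rceil,\quad d=t4^t,$$
$$\eta=\min\Big\{\frac{\epsilon}{16},\frac1{4d}\Big\},\qquad T=\Big\lceil\frac{2(C+1)}{\eta}\Big\rceil .$$
Implicit constants depend only on $C$ and $\epsilon$, and $n$ is sufficiently large.

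We may assume $k\le n^\eta$. For larger $k$, fix all matchings after the first $\lfloor n^\eta\rfloor$ to be complete identity matchings. This does not increase sensitivity, and it changes $\log k$ by at most a constant factor.

### A.2 The hard distribution

Take $n$ abstract strands with edge *positions* $1,\dots,k$, where position $i$ joins layers $i-1$ and $i$. Positions $0$ and $k+1$ count as absent edges. One strand is the *test strand*. Its present edges are specified by a *pattern* $y\in\{0,1\}^k$.

A *type* is a triple $(a,e,b)$ with $0\le a<e<b\le k+1$. There are at most $k^3$ types. For each type, take $M=\lfloor(n-1)/k^3\rfloor$ background strands. On these, edges $a$ and $b$ are absent, edge $e$ is *free*, and all other edges are present. The $M$ free edges of one type form a *class*. Any remaining strands have no edges. Our parameters give
$$2(S+T)/M\le n^{-\epsilon/2}.\tag{1}$$

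Let $z$ be a uniformly random choice of which free edges are present. Let $\lambda$ consist of independent uniformly random bijections, one per layer, from strands to vertex names. Together, $(\lambda,y,z)$ specify an instance and a frame containing it.

We write $h(y,z)$ for the value of node $h$, suppressing $\lambda$. A position or free edge is *pivotal* for $h$ at $(y,z)$ if toggling it changes this value. Probabilities are over $(\lambda,z)$, with $y$ fixed.

**Definition A.1.** Let $\mathcal H$ be a set of nodes.

- $\mathcal H$ is *tame* if, for every $y$, the probability that some $h\in\mathcal H$ has more than $S$ pivotal free edges at $(y,z)$ is at most $n^{-A}$.
- $\mathcal H$ is *$(q,\Delta,\beta)$-local* if the following holds for every $y$ and every set $E$ of $q$ positions at mutual distance at least $\Delta$. The probability that some $h\in\mathcal H$ has all of $E$ pivotal at $(y,z)$ is at most $\beta$.

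Nodes of sensitivity at most $S$ are always tame.

### A.3 Two lemmas

A set $E$ of positions is *$y$-separated* if $y$ has a zero strictly between every two consecutive elements of $E$.

**Lemma A.2 (Exchange).** *Let $E$ be $y$-separated, possibly empty. Regard the free bits and the bits $y_e$ for $e\in E$ as coordinates of one cube. The elements of $E$ can be added to distinct classes so that the law, over $\lambda$, of the map from this cube to instances is invariant under permutations within classes.*

*Proof.* Swapping all vertex names of two background strands of the same type exchanges their free coordinates.

For $e\in E$, let $a<e<b$ be the nearest absent positions on either side of $e$. By separation, $[a,b]$ contains no other element of $E$. Add $e$ to the class of type $(a,e,b)$.

Swap the vertex names of the test strand and a strand of this type on layers $a,\dots,b-1$. Both strands lack edges $a$ and $b$, and both have all intermediate edges except possibly $e$. The only effect on the instance is therefore to exchange the two coordinates. Every swap preserves the law of $\lambda$, and these transpositions generate the required permutations. ∎

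We use this through an averaging observation. Suppose a random set $O$ of coordinates has a law invariant under permutations within each of $q$ disjoint groups of size at least $M'$. For prescribed coordinates $e_1,\dots,e_q$, one from each group,
$$\Pr\big[\,|O|\le s\text{ and }e_1,\dots,e_q\in O\,\big]\le (s/M')^q.\tag{2}$$

**Lemma A.3 (Simon, 1983).** *A function on a Boolean cube, with any range, that has at most $s$ pivotal coordinates at every point depends on at most $s4^s$ coordinates.*

*Proof.* Let the dimension be $r$. If the function depends on $i$, let $P_i$ be the set of points where $i$ is pivotal. From $w\in P_i$, flipping a coordinate that is pivotal at neither $w$ nor $w\oplus i$ keeps us in $P_i$. So $P_i$ induces a subgraph of the cube with minimum degree at least $r-2s$, which gives $|P_i|\ge2^{r-2s}$. Finally, $\sum_i|P_i|\le s2^r$. ∎

## B Proofs from Section 3

We prove a general statement about networks, which also serves Sections 4 and 5.

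**Theorem B.1.** *There is a constant $K$ such that every tame network with last level $R$ is $(T,K^R,K^R/n)$-local.*

### B.1 Inbox nodes

**Lemma B.2.** *Let $q$ be a constant and let $\mathcal H$ be $(q,\Delta,\beta)$-local. Any tame set of at most $n^C$ inbox nodes reading from $\mathcal H$ is $(T,(2Tq+1)\Delta,O_q(\beta+1/n))$-local.*

*Proof.* Fix $y$ and $E=\{e_1<\dots<e_T\}$ with the stated spacing. In each gap of $E$, choose the $2Tq$ *candidates* $e_j+\Delta,\dots,e_j+2Tq\Delta$. Let $\Gamma$ consist of $E$ and the candidates. It has constant size, and its elements are at mutual distance at least $\Delta$.

By a union bound, the following holds except with probability $4^{|\Gamma|}\beta$. At every pattern that agrees with $y$ outside $\Gamma$, every $g\in\mathcal H$ has fewer than $q$ pivotal positions in $\Gamma$. Assume this, and suppose an inbox node $h$ has all of $E$ pivotal at $(y,z)$. For each $j$, choose $g_j\in\mathcal H$ whose entry in $h$ differs between $y$ and $y\oplus e_j$.

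Start with $y'=y$ and process the gaps one at a time. If the current gap contains a zero, do nothing. Otherwise, choose a candidate in the gap that, for every $j$, is pivotal for $g_j$ at neither $y'$ nor $y'\oplus e_j$. Fewer than $2Tq$ candidates are excluded, so such a candidate exists. Set it to zero in $y'$.

The values $g_j(y',z)$ and $g_j(y'\oplus e_j,z)$ never change. At the end, $E$ is $y'$-separated and all of $E$ is pivotal for $h$ at $(y',z)$.

There are at most $2^{|\Gamma|}$ possible final patterns, so it suffices to bound this last event for a fixed $y'$. Tameness fails there with probability at most $n^{-A}$.

Fix $h$. Make the bits in $E$ uniformly random, and let $O$ be the set of pivotal coordinates in the cube of Lemma A.2. Those bits agree with $y'$ with probability $2^{-T}$. By (2) and (1), the probability that all of $E$ is pivotal for $h$ at $(y',z)$, while at most $S$ free edges are, is at most
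$$2^T\big((S+T)/M\big)^T\le n^{-\epsilon T/2}\le n^{-C-1}.$$
A union bound over $h$ completes the proof. ∎

### B.2 Proof of Theorem B.1

Level $0$ is $(T,1,0)$-local, since a slot depends on one edge of the frame. Suppose the nodes through level $r$ are $(T,\Delta,\beta)$-local.

By Lemma C.1 below, the threshold nodes on level $r+1$ are $(Q,\Delta,O(\beta+1/n))$-local for a constant $Q\ge T$. So is their union $\mathcal H$ with the earlier nodes. If there are no threshold nodes, as in Theorem 3.1, that lemma is not needed.

Every node through level $r+1$ is an inbox node reading from $\mathcal H$, possibly with a single nonconstant entry. By Lemma B.2, these nodes are $(T,O(\Delta),O(\beta+1/n))$-local. Induction proves the theorem. ∎

**Corollary B.3.** *Suppose a tame network contains, for each $u\in[n]$, a node that determines whether $(0,u)$ is connected to layer $k$. Then $R=\Omega(\log k)$.*

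*Proof.* If $TK^R\le k$, choose $T$ positions at mutual distance at least $K^R$, and let $y$ be all ones. Let $(0,u)$ be the first vertex of the test strand. Its answer is yes at $y$, and becomes no when any chosen position is deleted. All $T$ positions are therefore pivotal for its node with probability one.

Theorem B.1 bounds this probability by $K^R/n\le k/n<1/2$, a contradiction. Hence $TK^R>k$. ∎

### B.3 Proof of Theorem 3.1

We may assume the protocol has at most $\log n$ rounds. Each initial memory is an inbox node reading from slots. Each later memory is an inbox node reading from the preceding memories.

Take $n$ copies of this network. Copy $u$ acts on the instance with the names $(0,1)$ and $(0,u)$ exchanged. Renaming preserves sensitivity, so the combined network is tame for a suitable $C$. Corollary B.3 gives the bound.

For a randomized protocol, take the majority of a constant number of independent runs, reducing the error below $1/(2T+2)$. This costs one round and constant factors in size and sensitivity. Fixing $C$ and $\epsilon$ with slack beforehand absorbs these factors.

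The $T+1$ answers used in Corollary B.3 are now all correct with probability at least $1/2$. Theorem B.1 holds for every outcome of the coins, so the same contradiction follows. ∎

## C Proofs from Section 4

Write $\partial_iF(w)=F(w)-F(w\oplus i)$, and let $\partial_D$ be the composition of $\partial_i$ over $i\in D$. We use three standard facts about real functions on the uniform Boolean cube (O'Donnell, 2014), where $\|\cdot\|$ is the $L^2$ norm.

- $\|\partial_DF\|^2=4^{|D|}\sum_{V\supseteq D}\widehat F(V)^2$.
- If $F$ has degree at most $d$, then $\|F\|_4\le3^{d/2}\|F\|$ (Bonami's inequality).
- A nonzero function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube.

### C.1 Threshold nodes

**Lemma C.1.** *There is a constant $Q\ge T$ with the following property. If $\mathcal H$ is tame and $(T,\Delta,\beta)$-local, then any tame set of threshold nodes reading from $\mathcal H$ is $(Q,\Delta,O(\beta+1/n))$-local. Both sets have at most $n^C$ nodes.*

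*Proof.* Define
$$d'=T4^T,\quad b=2^{d'+1}T,\quad \gamma=\lceil\log_2b\rceil+d'+1,\quad B=b(\gamma+1),$$
$$Q=B\big(\lceil(20C+10)/\eta\rceil+2\big),\quad \kappa=9^{-d}/32,\quad\theta=n^{-\eta/10}.$$

Fix $y$ and a set $\Gamma$ of $Q$ positions at mutual distance at least $\Delta$. For $J\subseteq\Gamma$, let $\mathcal Y(J)$ be the cube of patterns that agree with $y$ outside $J$.

Let $\mathcal B$ be the event that some threshold node has all of $\Gamma$ pivotal at $(y,z)$. On $\mathcal B$, let $f=\mathbf 1[F\ge0]$ be the first such node. Every sum defining a threshold node has magnitude at most $n^{2C}$.

Independently choose a set $U$ containing $\lfloor n^\eta\rfloor$ random free edges from each class. Then $|U|\le n^{4\eta}$ and $|U|^d\le n$. Let $\mathcal Z$ be the subcube through $z$ spanned by $U$. We view $F(y')$ as a function on $\mathcal Z$, with norms taken under the uniform measure.

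**Step 1: Three likely properties.**

*(a) On $\mathcal B$, all of $\Gamma$ is pivotal for $f$ at $(y,z')$ for at least a $1-\kappa$ fraction of $z'\in\mathcal Z$.*

Reveal $U$ one edge at a time, rerandomizing each revealed bit. This leads from $z$ to a uniform point of $\mathcal Z$. Every intermediate point is uniformly distributed and independent of $\lambda$.

Track the $Q+1$ values of $f$ at the patterns $y$ and $y\oplus e$ for $e\in\Gamma$. Unless tameness fails at the current point, at most $(Q+1)S$ edges can change one of them. The next edge is uniform among at least $M/2$ choices. So the probability that $\mathcal B$ occurs and a tracked value changes is at most
$$|U|(Q+1)\big(n^{-A}+\Pr[\mathcal B]\cdot 2S/M\big)=O\big(1/n+n^{-\epsilon/4}\Pr[\mathcal B]\big).$$
By Markov's inequality, $\mathcal B$ occurs without (a) with probability at most $\frac12\Pr[\mathcal B]+O(1/n)$.

*(b) For at least a $1-\kappa$ fraction of $z'\in\mathcal Z$, every $g\in\mathcal H$ has fewer than $T$ pivotal positions in $\Gamma$ at every $(y',z')$ with $y'\in\mathcal Y(\Gamma)$.*

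By locality and Markov's inequality, this fails with probability at most $4^Q\beta/\kappa$.

*(c) For every threshold node, its sum $F$ satisfies $\sum_{D\subseteq U,\,|D|=d}\|\partial_DF(y')\|^2\le1$ for all $y'\in\mathcal Y(\Gamma)$.*

Fix $U$, $D$, $F$ and $y'$. If $\partial_DF(y',z)\ne0$, some $g\in\mathcal H$ depends on all $d$ coordinates within the subcube through $z$ spanned by $D$. By Lemma A.3, some $t$ of them are simultaneously pivotal for $g$ at a point of that subcube.

There are at most $4^d$ choices of the point and the $t$ coordinates, and each such point is uniformly distributed. Apply Lemma A.2 with $E=\emptyset$. For fixed $g$, the probability that $t$ prescribed free edges are pivotal, while at most $S$ are, is at most $(S/(M-t))^t$. Hence
$$\Pr[\partial_DF(y',z)\ne0]\le4^d\big(n^{-A}+n^C(2S/M)^t\big)=O(n^{-5C-2}).$$
The sum in (c) thus has expectation $O(|U|^dn^{4C}n^{-5C-2})=O(n^{-C-1})$. By Markov's inequality and a union bound, (c) fails with probability $O(1/n)$.

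**Step 2: Norm estimates.** Assume that $\mathcal B$, (a), (b) and (c) hold. Let $\mathcal G\subseteq\mathcal Z$ be the set of points that are good for both (a) and (b). It has measure at least $1-2\kappa$. Write $\|\cdot\|_{\mathcal G}$ for the $L^2$ norm under the uniform measure on $\mathcal G$.

Fix $y'\in\mathcal Y(\Gamma)$ and abbreviate $F(y')$ to $F$. Property (c) gives $\sum_V\binom{|V|}{d}\widehat F(V)^2\le1$, and hence $\sum_{|V|>d}|V|\widehat F(V)^2\le1$. It follows that
$$\sum_{i\in U}\|\partial_iF(y')\|^2\le4\big(d\|F(y')\|^2+1\big).\tag{3}$$

The part $F_0$ of degree at most $d$ satisfies $\|F-F_0\|\le1$. The inequalities of Hölder and Bonami give
$$\|F\mathbf 1_{\mathcal Z\setminus\mathcal G}\|\le(2\kappa)^{1/4}\|F_0\|_4+1\le\tfrac12\|F\|+1,$$
and so
$$\|F(y')\|\le2\big(1+\|F(y')\|_{\mathcal G}\big).\tag{4}$$

Finally, let $e\in\Gamma$. At each point of $\mathcal G$, one of the integers $F(y)$ and $F(y\oplus e)$ is negative and the other is not. Therefore
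$$\|\partial_eF(y)\|_{\mathcal G}\ge\max\{1,\|F(y)\|_{\mathcal G}\}.\tag{5}$$

**Step 3: Choosing a scale.** Define
$$\Lambda(J)=1+\max_{y'\in\mathcal Y(J)}\|F(y')\|_{\mathcal G},$$
which lies in $[1,n^{2C+1}]$. Start with $J=\Gamma$. Whenever removing at most $B$ elements from $J$ multiplies $\Lambda(J)$ by less than $\theta$, remove them. This happens at most $(20C+10)/\eta$ times, so the final set has $|J|\ge2B$. Write $\Lambda=\Lambda(J)$.

Call $e\in J$ *influential* if $\|\partial_eF(y')\|_{\mathcal G}\ge\theta\Lambda/(4Q)$ for some $y'\in\mathcal Y(J)$. We claim that at least $B$ positions are influential.

Otherwise, the set $J'$ of non-influential positions is nonempty, and $\Lambda(J')\ge\theta\Lambda$ by the stopping rule. Toggling positions of $J'$ one at a time gives
$$\Lambda(J')\le1+\|F(y)\|_{\mathcal G}+\theta\Lambda/4.$$
By (5), every $e\in J'$ then has $\|\partial_eF(y)\|_{\mathcal G}\ge3\theta\Lambda/8$. So it is influential, a contradiction.

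**Step 4: Separating influential positions.** By (b) and Lemma A.3, for each $z'\in\mathcal G$, every $g(\cdot,z')$ depends on at most $d'$ positions of $\Gamma$. Thus $y'\mapsto\partial_eF(y')$ is a polynomial of degree at most $d'$ on $\mathcal Y(J)$, with values in $L^2(\mathcal G)$.

Any such polynomial has norm at least a constant multiple of its maximum on at least a $2^{-d'}$ fraction of $\mathcal Y(J)$. To see this, take any set $Z$ of density greater than $1-2^{-d'}$. No nonzero real polynomial of degree at most $d'$ vanishes on $Z$. Every value of such a polynomial is therefore a fixed linear combination of its values on $Z$, and the same identity holds for vector-valued polynomials. There are only constantly many choices of $J$ and $Z$, so the coefficients are bounded by a constant. The set where the norm is very small consequently cannot have density greater than $1-2^{-d'}$.

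Choose $b$ influential positions with at least $\gamma$ elements of $J$ between consecutive ones. Draw $y'$ uniformly from $\mathcal Y(J)$. Each chosen $e$ satisfies $\|\partial_eF(y')\|_{\mathcal G}=\Omega(\theta\Lambda)$ with probability at least $2^{-d'}$. The probability that some gap contains no zero is at most $b2^{-\gamma}\le2^{-d'-1}$.

Since $b2^{-d'-1}=T$, averaging gives a pattern $y'\in\mathcal Y(J)$ and a $y'$-separated set $E\subseteq J$ of size $T$ with
$$\|\partial_eF(y')\|_{\mathcal G}=\Omega(\theta\Lambda)\quad\text{for all }e\in E.\tag{6}$$

**Step 5: Exchange.** Restrict $F$ to the cube through $(y',z)$ spanned by $U\cup E$, and write $\|\cdot\|_*$ for its $L^2$ norm. By (4), $\|F\|_*\le2\Lambda$. Together with (3) and (6), this gives
$$\sum_{i\in U\cup E}\|\partial_iF\|_*^2=O(1+\|F\|_*^2),\qquad \|\partial_eF\|_*^2=\Omega(\theta^2)(1+\|F\|_*^2)\ \text{ for all }e\in E.\tag{7}$$

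We now bound the unconditional probability of (7) for a fixed node, pattern $y'$ and $y'$-separated set $E$. Let $O$ be the set of coordinates satisfying the second bound in (7). The first bound forces $|O|=O(\theta^{-2})$.

Fix $U$ and the free bits outside it. By Lemma A.2, the law of the restricted function is invariant under permuting each $e\in E$ with the $\lfloor n^\eta\rfloor$ elements of $U$ in its class. By (2), event (7) has probability
$$O\big((\theta^{-2}n^{-\eta})^T\big)=O(n^{-4\eta T/5})=O(n^{-C-1}).$$

There are $O(n^C)$ choices of the node, $y'$ and $E$. Adding the failure probabilities from Step 1 gives $\Pr[\mathcal B]\le\frac12\Pr[\mathcal B]+O(\beta+1/n)$, as required. ∎

### C.2 Maximum scores

The maximum attention score is not part of a token's state, so we must prove that it is tame.

**Lemma C.2.** *Let $\phi$ be the maximum of finitely many real functions $g_u$ on a Boolean cube, each having at most $s$ pivotal coordinates at every point. Let $\sigma(z)$ count the pivotal coordinates of $\phi$ at $z$. Then, for uniform $z$ and every integer $r\ge1$,*
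$$\mathbb E\binom{\sigma(z)}{r}\le(2^{r+2}s)^r.$$

*Proof.* We first show that any nonconstant Boolean function $h$ has an input $w$ with $h(w)=1$, and an ordering $v_1,v_2,\dots$ of the coordinates it depends on, with the following property. Each $v_i$ is pivotal at some point that differs from $w$ only within $\{v_1,\dots,v_{i-1}\}$.

Start from any $w$ with $h(w)=1$. Given $W=\{v_1,\dots,v_{i-1}\}$, consider the restriction of $h$ to the subcube through $w$ spanned by $W$. If $h$ depends on a further coordinate, some sequence of flips outside $W$ alters this restriction. Apply these flips to $w$ until the next one would alter it, and call that next coordinate $v_i$. The restriction is unchanged, so all earlier requirements still hold.

Now consider a pair $(z,D)$, where $D$ is a set of $r$ coordinates pivotal for $\phi$ at $z$. Set $D_1=D$. While $D_j$ is nonempty, let $K_j$ be the subcube through $z$ spanned by $D_j$. Let $\phi_j$ be the maximum of $\phi$ on $K_j$, and let $u_j$ be the least index for which $g_{u_j}$ attains $\phi_j$ there.

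The function $h_j=\mathbf 1[g_{u_j}=\phi_j]$ is nonconstant on $K_j$, because $\phi$ is. Let $V_j$ be the set of coordinates it depends on, with an assignment $w_j$ and an ordering as above. Put $D_{j+1}=D_j\setminus V_j$.

Encode $(z,D)$ by the point obtained from $z$ by setting every $V_j$ to $w_j$, together with advice described below. At stage $j$, the decoder has restored $V_1,\dots,V_{j-1}$ to their values in $z$. Its current point lies in $K_j$ and satisfies $h_j=1$, so it recovers $u_j$ as the least maximizing index.

For each successive coordinate of $V_j$, the advice specifies:

- which previously found coordinates to flip temporarily ($2^r$ options);
- the index of the new coordinate among those pivotal for $g_{u_j}$ at the resulting point ($s$ options);
- its value in $z$, and whether it ends the stage ($4$ options).

This recovers $(z,D)$. There are at most $(2^{r+2}s)^r$ advice strings per point, which proves the bound. ∎

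### C.3 Proof of Theorem 4.1

We may assume $L\le\log n$. We express each layer as six network levels.

1. For each pair of tokens, an inbox node holds their two states. It determines their scores in all heads.
2. For each head, token $i$ and possible score $a$, a threshold node tests whether $\sum_j\mathbf 1[s_{ij}\ge a]-1\ge0$.
3. For each head and token, an inbox node collects these tests. It is equivalent to $\max_js_{ij}$.
4. For each head and pair $(i,j)$, an inbox node holds this maximum and the two states. It determines $w_{ij}$ and $v_j$.
5. For each head, token, coordinate and rounding level, a threshold node tests whether the rounded output reaches that level.
6. For each token, an inbox node collects its old state and the tests from level 5. It is equivalent to the new state.

We check that the tests on level 5 are threshold nodes. Each coordinate of $o_i$ is a ratio of polynomially bounded integers, and the rounding map is nondecreasing. A nonconstant test therefore has the form $o_i\ge a/b$ in that coordinate, with $a$ and $b>0$ polynomially bounded integers. This says that $\sum_jw_{ij}(bv_j-a)\ge0$. After scaling, all terms are polynomially bounded integers.

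There are polynomially many possible scores and rounding levels. Take $n$ renamed copies as in Appendix B.3, and choose $C$ to bound the resulting network. This also fixes $A$.

Nodes on levels 1, 5 and 6 have sensitivity at most $2n^{1-\epsilon}$. For fixed $\lambda$ and $y$, so does each score, as a function of $z$. Apply Lemma C.2 and the inequality $\binom\sigma r\ge(\sigma/r)^r$ for $\sigma\ge r$. A given maximum has more than $n^{1-\epsilon/2}$ pivotal free edges with probability at most
$$\big(2^{r+3}\,r\,n^{-\epsilon/2}\big)^r.$$
For a sufficiently large constant $r$, this is at most $n^{-A-C}$.

Nodes on levels 2, 3 and 4 are functions of one maximum and at most two states. So, except with probability $n^{-A}$, every node has at most $n^{1-\epsilon/2}+2n^{1-\epsilon}\le n^{1-\epsilon/3}$ pivotal free edges.

The network is therefore tame with $\epsilon/3$ in place of $\epsilon$. Corollary B.3 gives $6L=\Omega(\log k)$. ∎

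## D Proofs from Section 5

*Proof of Corollary 5.1.* In the first case, the circuit is already a network of threshold nodes. Take $n$ renamed copies and apply Corollary B.3.

In the second case, divide the circuit into bands of $w=\lfloor(\epsilon/2)\log_2n\rfloor$ consecutive depths. Each gate is determined by at most $2^w$ inputs or gates from earlier bands. Their tuple is an inbox node of sensitivity at most $2^wn^{1-\epsilon}\le n^{1-\epsilon/2}$.

Again take $n$ renamed copies. Corollary B.3 shows that there are $\Omega(\log k)$ bands, so the depth is $\Omega(\log k\log n)$. ∎
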